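# Rate-Optimal Waveforms and Sieves for Radar Imaging of Overspread Targets

Claude

*Autonomous unpublished manuscript*

Abstract—**The scattering function of a diffuse radar target is to be estimated from $N$ noisy samples of a single echo. It is assumed to be supported on a known delay-Doppler rectangle of area $a$, to lie between known positive bounds there, and to belong to a Sobolev ball of known integer order $q$. The minimax Itakura–Saito risk, optimized over all waveforms and sampling instants chosen in advance and over all estimators, is determined up to constant factors. Let $A=\lceil a\rceil$ and $N_e=N\min(1,\rho)$, where $\rho$ bounds the signal-to-noise ratio per sample. If $N_e\ge 2A$ and $\rho$ is at most a constant times $\exp(a/128)$, the risk has order $N_e^{-q/(q+1)}$, then $(AN_e)^{-q/(q+2)}$, then $(N_e/A)^{-q/(q+1)}$, with transitions at $N_e=A^{q+1}$ and $N_e=A^{2q+3}$. These rates are attained by maximum likelihood over a spline sieve with a coded pulse train. No narrowness condition is placed on the ambiguity function. The converse rests on a local volume inequality for cross-ambiguity functions.**

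Index Terms—**Maximum likelihood, sieves, splines, minimax risk, waveform design, ambiguity function, overspread targets, radar imaging.**

## I. Introduction

A DIFFUSE radar target is imaged by estimating its *scattering function* $S$, the density of reflected power in Doppler and delay [20]. The data are samples

$$r(n)=\int_{\boldsymbol U}G_n(u)z(u)\,du+w(n),\qquad 0\le n<N, \tag{1.1}$$

where $z$ is an uncorrelated Gaussian reflectivity of intensity $S$, and $w$ is noise. The kernel $G$ is determined by the transmitted waveform and the sampling instants.

Moulin, O'Sullivan, and Snyder [13] applied Grenander's method of sieves [5] to this problem. For splines of order $q$ on an $M\times M$ grid, and for $S$ with $q$ derivatives, their Propositions 3 and 4 give an asymptotic error bound of order

$$M^{-2q}+M^2/N, \tag{1.2}$$

whose minimum has order $N^{-q/(q+1)}$. They assume that the squared ambiguity function becomes a resolution of the identity on $\boldsymbol U$, which is their Condition C1). They give no converse.

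Condition C1) restricts the target as well as the waveform. The area $a$ of $\boldsymbol U$ is the *spread factor*, and the target is *overspread* if $a>1$. Price and Hofstetter [16] showed that ambiguity volume cannot be cleared from a large region around the main peak. We shall see that no waveform satisfies C1) once $a$ exceeds an absolute constant.

The reflectivity of an overspread target cannot be stably identified [9], but its scattering function can still be estimated. Estimation of scattering functions goes back at least to Gaarder [3]. Oktay, Pfander, and Zheltov [14] used weighted impulse trains for supports of area less than one, and bounded the variance under independent repeated soundings. Pfander and Zheltov [15] extended this approach to all bounded supports. Random codes are standard for overspread targets in ionospheric and planetary radar [6], [17]. Lehtinen and coworkers [10], [11] compare codes through the variances of lag-profile estimates at a chosen resolution. Minimax theory is available for spectrum estimation [4], for directly observed speckle [12], and for speckle observed through random sensing matrices [21]. We know of no earlier determination of the smallest imaging error achievable by any waveform, as a function of the spread factor.

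In this paper we determine that error up to constant factors, for smooth scattering functions lying between known positive bounds. Let $A=\lceil a\rceil$, and let $N_e$ be the effective sample size defined in Section II. The tradeoff that replaces (1.2) is

$$M^{-2q}+\lambda(M)\frac{M^2}{N_e},\qquad \lambda(M):=\min\Big\{A,\ \max\Big(1,\frac{M^2}{A}\Big)\Big\}. \tag{1.3}$$

If $N_e\ge2A$, a sieve maximum-likelihood (ML) estimator with a suitable waveform attains the minimum of (1.3) to within a constant. If the signal-to-noise ratio per sample is at most a constant times $\exp(a/128)$, no waveform and no estimator improve on it by more than a constant. Both statements are nonasymptotic and uniform in $a$. For bounded $a$ they recover the exponent of [13] and prove it optimal. For large $a$ a second exponent appears. At a fixed signal-to-noise ratio, the least favorable spread factor gives the rate $N^{-2q/(2q+3)}$, which ordinarily belongs to a function of three variables.

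Section II describes the model, and Section III bounds the error of ML estimation within a sieve. Section IV constructs the sieve and the waveform. Section V limits the information that any waveform can collect. The optimal rates are derived in Section VI. The longer proofs are in the Appendix.

## II. Model

Write $e(x):=\exp(2\pi ix)$ and $u=(f,\tau)$. Let

$$\boldsymbol U=[-f_{\max},f_{\max}]\times[0,\tau_{\max}],\qquad a:=2f_{\max}\tau_{\max},\qquad A:=\lceil a\rceil .$$

A *design* consists of a waveform $s\in\boldsymbol L^2(\boldsymbol R)$ and arbitrary instants $t_0,\dots,t_{N-1}$. The kernel in (1.1) is

$$G_n(f,\tau)=e\big(f(t_n-\tau/2)\big)\,s(t_n-\tau).$$

With $t_n=n\Delta t$ this is the radar model of [13]. Let $G(u)$ be the vector with entries $G_n(u)$. For a real function $h$, define

$$K(h):=\int h(u)\,G(u)G(u)^\dagger\,du,\qquad K_U:=K(1_{\boldsymbol U}). \tag{2.1}$$

Functions on $\boldsymbol U$ are extended by zero. The data vector $r$ is circular complex Gaussian, with mean zero and covariance

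$$K_r=K(S)+N_0I,\qquad N_0>0. \tag{2.2}$$

Put $E_G:=N^{-1}\operatorname{tr}K_U$. Given $\rho>0$, a design is *feasible* if $E_G/N_0\le\rho$. A design may be random, provided that it is independent of $z$ and $w$, known to the receiver, and always feasible. The *effective sample size* is

$$N_e:=N\min(1,\rho). \tag{2.3}$$

We rescale the data and the waveform so that $N_0=1$. A change of time unit leaves $a$ and the matrices (2.1) unchanged, so this unit may be chosen freely.

Let $\|h\|^2:=|\boldsymbol U|^{-1}\int_{\boldsymbol U}|h|^2$. Fix an integer $q\ge1$ and numbers $R>0$ and $0<S_{\min}<S_{\max}$. The parameter set $\boldsymbol\Theta$ consists of the functions in the Sobolev space of order $q$ on $\boldsymbol U$ such that

$$S_{\min}\le S\le S_{\max},\qquad |S|_q^2:=\sum_{k=0}^q\big\|(2f_{\max}\partial_f)^k(\tau_{\max}\partial_\tau)^{q-k}S\big\|^2\le R^2. \tag{2.4}$$

Thus smoothness is measured after $\boldsymbol U$ is mapped onto the unit square, as it is in the roughness indexes of [13].

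We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. Inequalities between matrices refer to the positive semidefinite order. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $q,R,S_{\min},S_{\max}$, and $x\asymp y$ means $cy\le x\le Cy$.

## III. Maximum-Likelihood Estimation

### A. Measure of the Estimation Error

To compare waveforms we need a loss that does not depend on the waveform. We use the Itakura–Saito distance

$$\bar d(S:S'):=|\boldsymbol U|^{-1}\int_{\boldsymbol U}\Big[\frac S{S'}-1-\ln\frac S{S'}\Big]du. \tag{3.1}$$

The version in [13, (3.4)] adds $N_0/E_G$ to both arguments. This can only decrease the distance, so our upper bounds hold for that version too. By Taylor's formula,

$$\bar d(S:S')\asymp\|S-S'\|^2\qquad\text{if } S_{\min}/2\le S,S'\le2S_{\max}. \tag{3.2}$$

*Definition 1:* The minimax imaging risk is

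$$\mathcal R(N,\rho,a):=\inf_{\text{feasible designs}}\ \inf_{\hat S}\ \sup_{S\in\boldsymbol\Theta}E\,\bar d(S:\hat S).$$

The expectation includes any randomness in the design.

### B. Error Within a Sieve

The sieve ML estimator over a set $\boldsymbol S$ is any measurable maximizer over $S'\in\boldsymbol S$ of

$$-\ln\det\big(I+K(S')\big)-r^\dagger\big(I+K(S')\big)^{-1}r .$$

The following bound comes from a standard chaining argument of the kind used in [1].

*Lemma 1:* Fix a design with $K_U\le I$. Let $\boldsymbol S$ be a compact subset of a $Q$-dimensional space of bounded real functions, and let its elements take values in $[0,2S_{\max}]$. For every $S\in\boldsymbol\Theta$ and $\tilde S\in\boldsymbol S$, the sieve ML estimator satisfies

$$E\|K(\hat S-\tilde S)\|_F^2\le C\big(\|K(S-\tilde S)\|_F^2+Q\big).$$

*Proof:* See Appendix.

To use this lemma we need a design that responds strongly to every spline and no more strongly to the approximation error $S-\tilde S$. For this reason the sieve and the waveform are built together.

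## IV. Spline Sieve and Waveform

### A. Definition of the Sieve

In this section the time unit is chosen so that $\tau_{\max}=A\min(a,1)$. Then $\kappa:=2f_{\max}$ lies in $(1/2,1]$.

Let $\gamma\ge\max(q,2)$ be an integer depending only on $q$, to be fixed in Lemma 3. A positive integer $M$ is a *coarse* level if $\gamma M\le A$, and a *fine* level if it is a multiple of $A$. In either case it is *admissible*. For every real $x\ge1$ there is an admissible level in $[x,2\gamma x]$: take $\lceil x\rceil$ if it is coarse, and the least multiple of $A$ not below $x$ otherwise.

Set $J=1$ at a coarse level and $J=qM/A$ at a fine level, and let $\delta:=\min(a,1)/J$. The delay interval is tiled by the $AJ$ *gates*

$$\boldsymbol I_{l,j}:=l+(j\delta,(j+1)\delta],\qquad 0\le l<A,\quad 0\le j<J.$$

Group the gates into $M$ runs, each made of $\lfloor AJ/M\rfloor$ or $\lceil AJ/M\rceil$ consecutive gates. A run has exactly $q$ gates at a fine level and at least $q$ gates at a coarse level. Divide the Doppler interval into $M$ equal parts. These divisions cut $\boldsymbol U$ into $M^2$ *cells*.

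Let $\boldsymbol P_M$ be the space of real functions that are polynomials of degree less than $q$ in each variable on each cell. These are the tensor-product splines of order $q$ with knots of multiplicity $q$, and the dimension is $Q=q^2M^2$. The sieve is

$$\boldsymbol S_M:=\{S'\in\boldsymbol P_M:\ S_{\min}/2\le S'\le2S_{\max}\}. \tag{4.1}$$

We write $\bar h$ for the function obtained by averaging $h(f,\cdot)$ over each gate.

*Lemma 2:* Let $M$ be admissible.

a) $\|\bar h\|\ge c\|h\|$ for all $h\in\boldsymbol P_M$.

b) For each $S\in\boldsymbol\Theta$ there is $\tilde S\in\boldsymbol P_M$ with $\|S-\tilde S\|\le CM^{-q}$ such that $S-\tilde S$ has zero integral over every cell. At a fine level, $S-\tilde S$ also has zero integral over every strip $[-f_{\max},f_{\max}]\times\boldsymbol I_{l,j}$. Moreover, $\tilde S\in\boldsymbol S_M$ if $M$ is at least a constant $M_0$.

*Proof:* See Appendix.

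### B. Frequency Content of the Splines

For $k\in\boldsymbol Z$ and $|\theta|\le1/2$, define

$$H_j(k,l):=\frac1\delta\int_{\boldsymbol I_{l,j}}\!\int h(f,\tau)e(fk)\,df\,d\tau,\qquad
\Sigma_h(k,\theta):=\sum_{j}\Big|\sum_{l}H_j(k,l)e(-l\theta)\Big|^2 .$$

Parseval's identity gives

$$\sum_k\int\Sigma_h(k,\theta)\,d\theta=\kappa AJ\|\bar h\|^2. \tag{4.2}$$

Let $\mu_h(x)$ be the part of this sum contributed by the window

$$\boldsymbol\Omega(x):=\{(k,\theta):\ |k|\le x,\ |\theta|\le \min(x/A,1/2)\}.$$

*Lemma 3:* The integer $\gamma$ can be chosen so that the following statements hold.

a) If $M$ is admissible and $h\in\boldsymbol P_M$, then $\mu_h(\gamma M/2)\ge\frac12\kappa AJ\|\bar h\|^2$.

b) If $M$ is coarse and $h$ has zero integral over every cell, then $\mu_h(x)\le C(x/M)^2A\|h\|^2$ for all $x>0$.

*Proof:* See Appendix.

### C. Definition of the Waveform

Put

$$\ell:=\gamma M,\qquad T:=\ell+A,\qquad B:=\lfloor N_e/(JT)\rfloor .$$

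The waveform consists of $B$ bursts of $\ell$ pulses:

$$s(t)=\delta^{-1/2}\sum_{b=0}^{B-1}\sum_{p=0}^{\ell-1}\epsilon^b_p\,1_{[0,\delta)}(t-bT-p). \tag{4.3}$$

Let the variables $\xi^b_v$ be independent, each equal to $0$ with probability $1/2$ and to each of $\pm1,\pm i$ with probability $1/8$. At a fine level, take

$$\epsilon^b_p=A^{-1/2}\xi^b_p. \tag{4.4}$$

This is a randomly weighted pulse train in the spirit of [15], [17]. At a coarse level, let $V:=\lceil\ell^2/A\rceil\le\ell$ and take the multitone code

$$\epsilon^b_p=(\ell V)^{-1/2}\sum_{v=0}^{V-1}\xi^b_v\,e(vp/\ell). \tag{4.5}$$

If $V=1$, replace $\xi_0^b$ by $1$, so that the bursts are uncoded.

The echo is sampled at the instants $m+(j+1)\delta$, for $0\le m<BT$ and $0\le j<J$. When $a\ge1$ this is uniform sampling with spacing equal to the pulse width. The other $N-BJT$ samples are taken after the echo has ended. At low signal-to-noise ratio the design therefore concentrates the available energy in about $N_e$ samples, as in diversity signaling [20].

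*Lemma 4:* Let $M$ be admissible, let $B\ge1$, and write $\lambda=\lambda(M)$.

a) The design is feasible and $K_U\le I$.

b) If $h=S-\tilde S$ is the error in Lemma 2, then $E\|K(h)\|_F^2\le C(N_e/\lambda)\|h\|^2$.

c) Outside a set of codes of probability at most $Q\exp(-cN_e/(\lambda M^2))$,

$$\|K(h)\|_F^2\ge c\,(N_e/\lambda)\|h\|^2\qquad\text{for all }h\in\boldsymbol P_M .$$

*Proof:* See Appendix.

## V. Limits on Resolution

We now show that every design loses the factor $\lambda$. In this section the time unit is chosen so that $\boldsymbol U=[-a/2,a/2]\times[0,1]$. Define

$$\boldsymbol U':=[-a/4,a/4]\times[1/4,3/4],\qquad
\zeta(f,\tau):=\exp(-a/128)\,\frac{1_{[0,1]}(\tau)}{1+f^2/a^2}.$$

The weight $\zeta$ is defined for all real $f$.

### A. A Local Volume Inequality

For a vector $x$, the function $x^\dagger G(u)$ is a cross-ambiguity function, and $x^\dagger K(1_{\boldsymbol D})x$ is its volume over $\boldsymbol D$. The next lemma says that a rectangle of area $2/a$ holds at most a fraction $C/a$ of the volume over the target, apart from a term with exponentially small weight.

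*Lemma 5:* Let $a\ge128$. Let $\boldsymbol D$ be a rectangle of Doppler width $1$ and delay width $2/a$, centered at a point of $\boldsymbol U'$. For every design,

$$K(1_{\boldsymbol D})\le\frac Ca\big(K_U+K(\zeta)\big),$$

where $C$ is an absolute constant.

*Proof:* See Appendix.

Divide each side of $\boldsymbol U'$ into $M$ equal parts, obtaining rectangles $\boldsymbol U_1,\dots,\boldsymbol U_{M^2}$. For all $a$ and $M$,

$$K(1_{\boldsymbol U_m})\le\frac C{\lambda(M)}\big(K_U+K(\zeta)\big), \tag{5.1}$$

again with an absolute constant. Indeed, $K(1_{\boldsymbol U_m})\le K_U$ always holds, and this suffices when $a<128$. When $a\ge128$, each $\boldsymbol U_m$ is covered by at most $(1+a/M)^2$ of the rectangles in Lemma 5. The better of the two bounds has a factor at most $C\min(1,\,1/A+A/M^2)\le 2C/\lambda(M)$.

*Corollary:* There is an absolute constant $a_0$ such that, if $a>a_0$, no sequence of designs and normalizing constants $c_N$ makes $c_N|G(u)^\dagger G(v)|^2$ a resolution of the identity in $\boldsymbol L^1(\boldsymbol U)$. In particular, Condition C1) of [13] cannot hold.

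*Proof:* For any measurable $\boldsymbol E\subset\boldsymbol U$, we have $\|K(1_{\boldsymbol E})\|_F^2=\int_{\boldsymbol E}\int_{\boldsymbol E}|G(u)^\dagger G(v)|^2\,du\,dv$. A resolution of the identity would therefore give $c_N\|K(1_{\boldsymbol E})\|_F^2\to|\boldsymbol E|$.

A Doppler translation of $\boldsymbol U$ conjugates $K_U$ by a diagonal unitary matrix. Since $\zeta\le C\sum_k(1+k^2)^{-1}1_{\boldsymbol U+(ka,0)}$, it follows that $\|K(\zeta)\|_F\le C\|K_U\|_F$. By (5.1) with $M=A$,

$$\sum_m\|K(1_{\boldsymbol U_m})\|_F^2\le\frac CA\operatorname{tr}\big[K_U(K_U+K(\zeta))\big]\le\frac CA\|K_U\|_F^2 .$$

Multiplying by $c_N$ and taking limits gives $1/4\le C/A$, which is false for large $a$. □

### B. Total Information

Let $K_0:=I+S_{\min}K_U$. At the constant scattering function $S_{\min}$, the Fisher information about the level of $S$ on $\boldsymbol U_m$ is

$$\mathcal I_m:=\|K_0^{-1/2}K(1_{\boldsymbol U_m})K_0^{-1/2}\|_F^2 .$$

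*Lemma 6:* Let $\rho_0\ge1$ and $\rho\le\rho_0\exp(a/128)$. Every feasible design satisfies

$$\sum_m\mathcal I_m\le C\rho_0\,N_e/\lambda(M).$$

*Proof:* Let $Y_m$, $Y$, and $Y'$ be obtained from $K(1_{\boldsymbol U_m})$, $K_U$, and $K(\zeta)$ by multiplying on both sides by $K_0^{-1/2}$. Then $\sum_mY_m\le Y\le I/S_{\min}$. By (5.1),

$$\sum_m\operatorname{tr}Y_m^2\le\frac C\lambda\sum_m\operatorname{tr}[Y_m(Y+Y')]\le\frac C{\lambda S_{\min}}\,(\operatorname{tr}Y+\operatorname{tr}Y').$$

We have $\operatorname{tr}Y\le\min(N/S_{\min},N\rho)\le CN_e$. Since $|G_n(f,\tau)|$ does not depend on $f$,

$$\operatorname{tr}Y'\le\operatorname{tr}K(\zeta)=\pi\exp(-a/128)\operatorname{tr}K_U\le\pi N\min(\rho,\rho_0)\le\pi\rho_0N_e .\qquad\square$$

## VI. Rate of Growth of the Sieve

### A. Estimation Error Analysis

*Proposition 1:* Let $N_e\ge2A$ and let $M$ be admissible. With the design of Section IV-C, the ML estimator over $\boldsymbol S_M$ satisfies

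$$\sup_{S\in\boldsymbol\Theta}E\,\bar d(S:\hat S)\le C\left[M^{-2q}+\frac{\lambda(M)M^2}{N_e}+M^2\exp\Big(-\frac{cN_e}{\lambda(M)M^2}\Big)\right]. \tag{6.1}$$

*Proof:* The loss is bounded by a constant on $\boldsymbol S_M$, so we may assume $M\ge M_0$. We may also assume $B\ge1$. At a coarse level this follows from $JT\le2A\le N_e$. At a fine level, $B=0$ implies $N_e<JT\le CM^2$, which makes (6.1) trivial.

Let $\tilde S$ be given by Lemma 2, and condition on a code for which the inequality in Lemma 4c) holds. That inequality and Lemma 1 give

$$E\big[\|\hat S-\tilde S\|^2\,\big|\,\xi\big]\le\frac{C\lambda}{N_e}\big(\|K(S-\tilde S)\|_F^2+Q\big).$$

By Lemmas 4b) and 2, the mean of the right side is at most $C(M^{-2q}+\lambda M^2/N_e)$. The remaining codes contribute at most a constant times their probability. The triangle inequality and (3.2) complete the proof. □

### B. Converse

The formula (1.3) defines $\lambda$ for all real $M\ge1$. For $N_e\ge1$, let $M_*\ge1$ be the unique solution of

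$$\lambda(M_*)\,M_*^{2q+2}=N_e. \tag{6.2}$$

*Proposition 2:* Let $N_e\ge1$, $\rho_0\ge1$, and $\rho\le\rho_0\exp(a/128)$. Then $\mathcal R(N,\rho,a)\ge cM_*^{-2q}$, where $c$ may also depend on $\rho_0$.

*Proof:* We use Assouad's method [19]. Let $M=\lceil M_*\rceil$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in the open unit square, and let $\phi_m$ be its affine copy on $\boldsymbol U_m$. Then $\|\phi_m\|^2=c/M^2$. For $\sigma\in\{0,1\}^{M^2}$, put

$$S_\sigma:=S_{\min}+\eta\sum_m\sigma_m\phi_m,\qquad\eta:=c_0M^{-q}.$$

Since $|S_\sigma|_q\le Cc_0$, these functions belong to $\boldsymbol\Theta$ when $c_0$ is small.

Fix a feasible design. Changing $\sigma_m$ from $0$ to $1$ changes the covariance from some $K\ge K_0$ to $K+\Delta$, where $0\le\Delta\le\eta K(1_{\boldsymbol U_m})$. Let $x_1,\dots,x_N\ge0$ be the eigenvalues of $K^{-1}\Delta$. The Kullback–Leibler divergence of the new law from the old one is

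$$\sum_n[x_n-\ln(1+x_n)]\le\tfrac12\|\Delta^{1/2}K^{-1}\Delta^{1/2}\|_F^2\le\tfrac12\|K_0^{-1/2}\Delta K_0^{-1/2}\|_F^2\le\tfrac12\eta^2\mathcal I_m .$$

Here we used twice that the Frobenius norm is monotone on positive semidefinite matrices. By Pinsker's inequality, the total variation distance between the two laws is at most $\eta\sqrt{\mathcal I_m}/2$.

For any estimate, the squared errors on $\boldsymbol U_m$ relative to these two scattering functions sum to at least $\eta^2\|\phi_m\|^2/2$. Integrate this against the smaller of the two densities, sum over $m$, and average over $\sigma$. With the Cauchy–Schwarz inequality and Lemma 6, we obtain

$$2^{-M^2}\sum_\sigma E_\sigma\|\hat S-S_\sigma\|^2\ge\frac{\eta^2}4\sum_m\|\phi_m\|^2\Big(1-\frac\eta2\sqrt{\mathcal I_m}\Big)
\ge c\eta^2\left[1-\Big(\frac{C\rho_0\eta^2N_e}{\lambda(M)M^2}\Big)^{1/2}\right].$$

By (6.2), $\eta^2N_e\le c_0^2\lambda(M)M^2$. The bracket is therefore at least $1/2$ for small $c_0$. The bound holds for each feasible design, so it also holds after averaging over a random design.

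Finally, clipping $\hat S$ to $[S_{\min},S_{\max}]$ does not increase (3.1), and (3.2) applies to the clipped estimate. □

### C. Optimal Mesh Size

*Proposition 3 (Main Result):* Fix $\rho_0\ge1$. For all $N$, $\rho$, and $a$ such that $N_e\ge2A$ and $\rho\le\rho_0\exp(a/128)$,

$$\mathcal R(N,\rho,a)\asymp M_*^{-2q}=
\begin{cases}
N_e^{-q/(q+1)}, & N_e\le A^{q+1},\\[2pt]
(AN_e)^{-q/(q+2)}, & A^{q+1}\le N_e\le A^{2q+3},\\[2pt]
(N_e/A)^{-q/(q+1)}, & N_e\ge A^{2q+3}.
\end{cases} \tag{6.3}$$

The constants depend only on $q,R,S_{\min},S_{\max},\rho_0$. The rate is attained by the design of Section IV-C and the ML estimator over $\boldsymbol S_M$, for any admissible $M\in[M_*,2\gamma M_*]$. The upper bound does not need the upper limit on $\rho$.

*Proof:* The lower bound is Proposition 2. For the stated $M$ we have $\lambda(M)\le4\gamma^2\lambda(M_*)$, so $\lambda(M)M^2/N_e\le CM_*^{-2q}$. The last term in (6.1) is then at most $CM_*^2\exp(-cM_*^{2q})\le CM_*^{-2q}$. This proves the upper bound.

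The value of $\lambda(M_*)$ is $1$ for $M_*\le\sqrt A$, is $M_*^2/A$ for $\sqrt A\le M_*\le A$, and is $A$ for $M_*\ge A$. Solving (6.2) in each range gives (6.3). □

Up to constant factors in their endpoints, the three ranges correspond to uncoded bursts, multitone bursts, and randomly weighted pulse trains.

*Corollary:* Fix $\rho\ge1$. For $N\ge2$, with constants that may depend on $\rho$,

$$\sup_{a:\ 2\lceil a\rceil\le N}\mathcal R(N,\rho,a)\asymp N^{-2q/(2q+3)}.$$

Along a sequence of problems with $2A\le N$, the rate $N^{-q/(q+1)}$ is attainable if and only if $\min(A,N/A^{q+1})$ stays bounded.

*Proof:* Here $N_e=N$, and we take $\rho_0=\rho$. As a function of $A$, the right side of (6.3) increases up to $A=N^{1/(2q+3)}$ and is nonincreasing afterwards. Its maximum is $N^{-2q/(2q+3)}$, which is reached to within a constant at $A=\lfloor N^{1/(2q+3)}\rfloor$.

The ratio of the right side of (6.3) to $N^{-q/(q+1)}$ is $\lambda(M_*)^{q/(q+1)}$, and

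$$\lambda(M_*)=\min\big\{A,\ \max\big(1,(N/A^{q+1})^{1/(q+2)}\big)\big\}.\qquad\square$$

## VII. Conclusion

For the class (2.4), we have found the order of the smallest imaging error over all waveforms, sampling instants, and estimators, provided that $N_e\ge2A$ and $\rho\le\rho_0\exp(a/128)$. The spread factor enters through the multiplier $\lambda(M)$ of the penalty term. A local volume inequality shows that this multiplier is unavoidable, and sieve ML estimation with a coded pulse train attains it.

Several questions remain. We have not determined the constants in (6.3). The converse does not cover larger signal-to-noise ratios, noise-free data, or waveforms adapted to earlier samples of the echo. The upper bound concerns a global maximizer of the likelihood over splines with multiple knots. It uses known bounds on $S$ and a waveform tuned to the smoothness $q$.

## Appendix

### A. Proof of Lemma 1

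Let $\Lambda=1+2S_{\max}$. The true covariance $K_r$ and all candidates $K=I+K(S')$ lie between $I$ and $\Lambda I$. Write $\tilde K$ and $\hat K$ for the candidates given by $\tilde S$ and $\hat S$. The loglikelihood of $K$ minus that of $K_r$ equals $Z(K)-d(K)$, where

$$d(K)=\operatorname{tr}(K^{-1}K_r)-N-\ln\det(K^{-1}K_r),\qquad Z(K)=\operatorname{tr}\big[(K_r^{-1}-K^{-1})(rr^\dagger-K_r)\big].$$

The eigenvalues of $K^{-1}K_r$ lie in $[1/\Lambda,\Lambda]$, so $d(K)\asymp\|K-K_r\|_F^2$.

An increment $Z(K)-Z(K')$ is a weighted sum of independent centered unit exponential variables. The weights are the eigenvalues of $K_r^{1/2}(K'^{-1}-K^{-1})K_r^{1/2}$. Both norms of this matrix are at most $\Lambda$ times those of $K-K'$. By Bernstein's inequality, with probability at least $1-2\exp(-x)$,

$$|Z(K)-Z(K')|\le C\big(\|K-K'\|_F\sqrt x+\|K-K'\|_{\rm op}\,x\big). \tag{A.1}$$

The candidates with $\|K-\tilde K\|_F\le t$ lie in an affine space of dimension at most $Q$. They belong to the unit ball about $\tilde K$ for the norm $\max(\|\cdot\|_F/t,\|\cdot\|_{\rm op}/\Lambda)$. They therefore have $2^{-k}$-nets of at most $(3\cdot2^k)^Q$ points, with $\{\tilde K\}$ as the net for $k=0$.

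Join each point of the $k$th net to a nearest point of the preceding net. Apply (A.1) to each such link, with $x+Q\ln(3\cdot2^k)+k+1$ in place of $x$. Summing over $k\ge1$ shows that, with probability at least $1-\exp(-x)$,

$$\sup_{\|K-\tilde K\|_F\le t}|Z(K)-Z(\tilde K)|\le C\big(t\sqrt{Q+x}+Q+x\big). \tag{A.2}$$

Put $y=Q+x$. For every integer $m\ge0$, use (A.2) with $t=2^m\sqrt y$ and with $x+m+1$ in place of $x$. The resulting bounds are at most $Cy(2^m\sqrt{m+2}+m+2)$, and they hold simultaneously with probability at least $1-\exp(-x)$.

For a given $K$, the least $m$ with $\|K-\tilde K\|_F\le2^m\sqrt y$ satisfies $4^my\le4\|K-\tilde K\|_F^2+y$. On the same event we therefore have, for any $\eta>0$ and all candidates $K$,

$$|Z(K)-Z(\tilde K)|\le\eta\|K-\tilde K\|_F^2+C_\eta y .$$

Since $\hat K$ maximizes the likelihood, $d(\hat K)\le d(\tilde K)+Z(\hat K)-Z(\tilde K)$. Taking $\eta$ small gives

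$$\|\hat K-\tilde K\|_F^2\le C\big(\|\tilde K-K_r\|_F^2+Q+x\big)$$

with probability at least $1-\exp(-x)$. Integration over $x$ proves the lemma. □

### B. Proof of Lemma 2

Let $p$ be a polynomial of degree less than $q$ on an interval divided into $m\ge q$ equal gates. Then

$$\|\bar p\|_2\ge c_q\|p\|_2, \tag{A.3}$$

where $c_q$ depends only on $q$. It suffices to consider real $p$. For each $m$, gate averaging is injective, because $\bar p=0$ forces a zero of $p$ inside every gate. Also $\|p-\bar p\|_2\le C_q\|p\|_2/m$, which makes the constant uniform in $m$. Applying (A.3) at each $f$ proves a), on each cell separately.

For $g\in\boldsymbol L^2(\boldsymbol U)$, let $\Pi g$ be the element $p\in\boldsymbol P_M$ that minimizes $\|\bar g-\bar p\|$. The operator $\Pi$ is linear, acts cell by cell, and reproduces $\boldsymbol P_M$. By a), it is uniformly bounded in $\boldsymbol L^2$ on each cell. By equivalence of norms on polynomials, it is also uniformly bounded in $\boldsymbol L^\infty$.

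Put $\tilde S=\Pi S$. The normal equations are $\int(S-\tilde S)\bar p=0$ for all $p\in\boldsymbol P_M$. The indicator of a cell has the form $\bar p$. At a fine level, gate averaging on a run is an injective map between spaces of dimension $q$, and hence is onto. The indicator of a strip then has the form $\bar p$ as well. This proves the statements about zero integrals.

Map $\boldsymbol U$ onto the unit square. Each cell $\boldsymbol E$ has sides between $1/(2M)$ and $2/M$. The Bramble–Hilbert lemma and the Sobolev embedding [2, Ch. 4] give a polynomial $p$ of total degree less than $q$ such that

$$\|S-p\|_{L^2(\boldsymbol E)}\le CM^{-q}|S|_{q,\boldsymbol E},\qquad
\|S-p\|_{L^\infty(\boldsymbol E)}\le CM^{1-q}|S|_{q,\boldsymbol E}.$$

The second bound requires $q\ge2$. The local seminorms satisfy $\sum_{\boldsymbol E}|S|_{q,\boldsymbol E}^2\le R^2$. Since $S-\tilde S=(S-p)-\Pi(S-p)$ on $\boldsymbol E$, the same bounds hold for $S-\tilde S$.

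It follows that $\|S-\tilde S\|\le CM^{-q}$. If $q\ge2$, it also follows that $\tilde S\in\boldsymbol S_M$ for $M\ge M_0$. If $q=1$, then $\tilde S$ is the cell average of $S$ and always belongs to $\boldsymbol S_M$. □

### C. Proof of Lemma 3

a) Let $\phi$ be a polynomial of degree less than $q$ on each of finitely many adjacent intervals with lengths in $[w/2,2w]$, and zero elsewhere. On the line or on the circle $\boldsymbol R/\boldsymbol Z$,

$$\|\phi(\cdot+x)-\phi\|_2^2\le C_q\,(x/w)\|\phi\|_2^2,\qquad x>0. \tag{A.4}$$

This is immediate for $x\ge w/2$. For smaller $x$, note that on each interval $w\sup|\phi|^2$ and $w^2\int|\phi'|^2$ are at most $C_q\int|\phi|^2$. Points within distance $x$ of a knot thus contribute at most $C_q(x/w)\|\phi\|_2^2$. The other points contribute at most $C_q(x/w)^2\|\phi\|_2^2$.

Apply (A.4) on the circle to $\bar h$ as a function of $f$, one gate at a time, with $w=\kappa/M$. Average over $0\le x\le2/(\gamma M)$. When $|k|>\gamma M/2$, the average of $|e(kx)-1|^2$ is at least $1$. By Parseval's identity, these values of $k$ carry at most a fraction $C_q/\gamma$ of (4.2).

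At a fine level, $\boldsymbol\Omega(\gamma M/2)$ does not restrict $\theta$. At a coarse level the gates are unit intervals. For fixed $k$, apply (A.4) and (A.3) to $\phi(\tau)=\int h(f,\tau)e(fk)\,df$, with $w=A/M$. With $H_0$ extended by zero, this gives, for integers $x\ge0$,

$$\sum_l|H_0(k,l+x)-H_0(k,l)|^2\le C_q\frac{xM}A\sum_l|H_0(k,l)|^2 .$$

Average over $0\le x<X:=\lceil2A/(\gamma M)\rceil$. The average of $|e(x\theta)-1|^2$ is at least $2-1/(X|\theta|)$, which is at least $1$ when $|\theta|>\gamma M/(2A)$. These values of $\theta$ also carry at most a fraction $C_q/\gamma$ of (4.2). The constants $C_q$ do not depend on $\gamma$, so a) holds for $\gamma$ large enough.

b) Regard $\bar h$ as a function $g(f,l)$ on $[-1/2,1/2]\times\boldsymbol Z$. Then $\|g\|_2^2\le A\|h\|^2$. Let $g_x$ be the orthogonal projection of $g$ onto the frequencies in $\boldsymbol\Omega(x)$, so that $\mu_h(x)=\|g_x\|_2^2=\langle g,g_x\rangle$.

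The function $g$ has mean zero on each cell and vanishes outside the cells. We may therefore subtract from $g_x$ its mean on each cell. Let $\nabla_l$ denote the forward difference in $l$. The Poincaré inequality on each cell gives

$$\|g_x\|_2^2\le C\|g\|_2\Big(\frac1M\|\partial_fg_x\|_2+\frac AM\|\nabla_lg_x\|_2\Big).$$

Because $g_x$ has frequencies in $\boldsymbol\Omega(x)$, we have $\|\partial_fg_x\|_2\le2\pi x\|g_x\|_2$ and $\|\nabla_lg_x\|_2\le2\pi(x/A)\|g_x\|_2$. Hence $\|g_x\|_2\le C(x/M)\|g\|_2$. □

### D. Proof of Lemma 4

*Covariance structure.* Let $\epsilon_p$ be the code weight of the pulse at time $p$ in (4.3), or zero if there is no such pulse. As a function of $\tau\in(0,\tau_{\max}]$, the quantity $s(m+(j+1)\delta-\tau)$ equals $\delta^{-1/2}\epsilon_{m-l}$ on $\boldsymbol I_{l,j}$. It vanishes on gates with a different second index. Entries of $K(h)$ joining different values of $j$ therefore vanish, and

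$$K(h)_{(m,j),(m',j)}=\sum_{l=0}^{A-1}H_j(m-m',l)\,\epsilon_{m-l}\,\epsilon^*_{m'-l}. \tag{A.5}$$

Enlarging the Doppler interval to $[-1/2,1/2]$ increases $K_U$ to a diagonal matrix with entries $\sum_l|\epsilon_{m-l}|^2$. Each of these sums involves one burst. It is at most $1$ under (4.4), and also under (4.5), where the whole burst has energy at most $1$. Hence $K_U\le I$ and $\operatorname{tr}K_U\le BJT\le N_e\le N\rho$. This proves a). Note also that $BJT\ge N_e/2$, since $B\ge1$.

Let $K_{bb'}(h)$ be the block with $bT\le m<(b+1)T$ and $b'T\le m'<(b'+1)T$, including all $j$. Define

$$\chi_{bb'}(k,\theta):=\sum_p\epsilon^b_p\,(\epsilon^{b'}_{p-k})^*\,e(-p\theta),$$

where each code is extended by zero. Each diagonal of a block in (A.5) is a complete convolution. Parseval's identity gives

$$\|K_{bb'}(h)\|_F^2=\sum_{|k|<\ell}\int\Sigma_h\big(k+(b-b')T,\theta\big)\,|\chi_{bb'}(k,\theta)|^2\,d\theta. \tag{A.6}$$

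We also need a bound that holds for every code. Write $K(h)=\mathcal Gh\mathcal G^\dagger$, where $\mathcal G$ is the integral operator in (1.1) and $h$ acts by multiplication. By a), $\mathcal G$ is a contraction, so $\|K(h)\|_F^2\le\operatorname{tr}K(h^2)$. The same argument applies to each diagonal block. Now $\operatorname{tr}K_{bb}(h^2)=\kappa AJ\|h\|^2\sum_p|\epsilon_p^b|^2$ and $\sum_p|\epsilon_p^b|^2\le T/A$. Therefore

$$\|K_{bb}(h)\|_F^2\le JT\|h\|^2,\qquad\|K(h)\|_F^2\le N_e\|h\|^2. \tag{A.7}$$

Put $D_m(x):=|\sum_{p=0}^{m-1}e(px)|$. We shall use three elementary facts:

- $D_m(x)\le\min\{m,\,1/(2\operatorname{dist}(x,\boldsymbol Z))\}$;
- $D_m(x)\ge2m/\pi$ for $|x|\le1/(2m)$;
- $\sum_{v=0}^{\ell-1}D_m(x-v/\ell)^2=\ell m$ for $m\le\ell$.

*Uncoded bursts.* Suppose $M$ is coarse and $V=1$. Then $\ell^2\le A$ and $\lambda=1$, so b) follows from (A.7). On $\boldsymbol\Omega(\ell/2)$ we have $|\chi_{bb}|=D_{\ell-|k|}(\theta)/\ell\ge1/\pi$. By (A.6) and Lemmas 3a) and 2a), $\|K_{bb}(h)\|_F^2\ge cA\|h\|^2$ on $\boldsymbol P_M$. Since $JT\le 2A$, summing over $b$ proves c), with no exceptional set.

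*Moments of the random codes.* In the remaining cases, $E\xi=E\xi^2=0$ and $E|\xi|^2=E|\xi|^4=1/2$. For any coefficients $\alpha_{vv'}$, it follows that

$$E\Big|\sum_{v,v'}\alpha_{vv'}\,\xi^b_v(\xi^{b'}_{v'})^*\Big|^2=\frac14\sum_{v,v'}|\alpha_{vv'}|^2+\frac{1\{b=b'\}}4\Big|\sum_v\alpha_{vv}\Big|^2 .$$

Accordingly, $E|\chi_{bb'}|^2=\Phi+1\{b=b'\}\Psi$. At a fine level, $\Phi=(\ell-|k|)/(4A^2)$, and $\Psi=0$ for $k\ne0$. At a coarse level,

$$\Phi=\frac1{4\ell^2V^2}\sum_{v,v'=0}^{V-1}D_{\ell-|k|}\Big(\theta-\frac{v-v'}\ell\Big)^2,\qquad
\Psi=\frac{D_V(k/\ell)^2\,D_{\ell-|k|}(\theta)^2}{4\ell^2V^2}.$$

We claim that in both cases

$$\Phi\le\frac{CT}{A\lambda}\ \text{ everywhere},\qquad\Phi\ge\frac{cT}{A\lambda}\ \text{ on }\boldsymbol\Omega(\ell/2). \tag{A.8}$$

At a fine level this follows from $\lambda=A$ and $\ell\le T\le2\ell$.

At a coarse level with $V\ge2$, we have $A\le T\le2A$ and $\lambda\le V\le2\ell^2/A\le2\gamma^2\lambda$. Summing first over $v$ gives $\Phi\le1/(4V)$. On $\boldsymbol\Omega(\ell/2)$ we have $|\ell\theta|\le V/2$, so some integer $v_0$ with $|v_0|\le V/2$ satisfies $|\ell\theta-v_0|\le1/2$. At least $V/2$ pairs have $v-v'=v_0$, and each contributes at least $\ell^2/\pi^2$ to the sum. Thus $\Phi\ge1/(8\pi^2V)$, and (A.8) is proved.

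*Proof of b).* Take expectations in (A.6) and sum over $b,b'$. For fixed $b$, an integer has at most two representations $k+(b-b')T$ with $|k|<\ell$. By (A.8) and (4.2), the terms containing $\Phi$ sum to at most

$$2B\cdot\frac{CT}{A\lambda}\cdot AJ\|h\|^2\le\frac{CN_e}\lambda\|h\|^2 .$$

At a fine level the terms containing $\Psi$ vanish, because the zero strip integrals give $\Sigma_h(0,\theta)=0$.

At a coarse level, put $x=\ell/\sqrt V$. We have $\Psi\le1$ everywhere. Outside $\boldsymbol\Omega(x)$ we have $\Psi\le1/V$, because one of the following cases applies.

- If $|\theta|>x/A$, then $D_{\ell-|k|}(\theta)/\ell\le A\sqrt V/(2\ell^2)\le V^{-1/2}$.
- If $x<|k|<\ell-x$, then $D_V(k/\ell)/V\le V^{-1/2}$.
- If $|k|\ge\ell-x$, then $D_{\ell-|k|}(\theta)/\ell\le x/\ell=V^{-1/2}$.

By Lemma 3b) and (4.2), the terms containing $\Psi$ sum to at most

$$B\big(\mu_h(x)+A\|h\|^2/V\big)\le CBA\|h\|^2/V\le CN_e\|h\|^2/\lambda .$$

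*Proof of c).* The maps $h\mapsto\|K_{bb}(h)\|_F^2$ are independent positive semidefinite quadratic forms on $(\boldsymbol P_M,\|\cdot\|)$. By (A.7), their eigenvalues are at most $JT$. By (A.6), (A.8), and Lemmas 3a) and 2a), the eigenvalues of their means are at least $cJT/\lambda$.

We use the matrix Chernoff inequality [18]. Consider independent positive semidefinite $Q\times Q$ matrices of norm at most $L$, whose sum has mean at least $\mu I$. The inequality states that their sum is at least $\mu I/2$, except with probability at most $Q\exp(-\mu/(8L))$.

With $L=JT$ and $\mu=cBJT/\lambda$, this gives the inequality in c) except with probability $Q\exp(-cB/\lambda)$. At a fine level $JT\le2q\gamma M^2$. At a coarse level with $V\ge2$, we have $JT\le2A<2\gamma^2M^2$. Hence $B\ge cN_e/M^2$, which completes the proof. □

### E. Proof of Lemma 5

The proof localizes Lagrange's identity for the Cauchy–Schwarz inequality. The same antisymmetrization underlies the reduction criterion of quantum information theory [8]. All constants in this proof are absolute.

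Translate the center of $\boldsymbol D$ to the origin by shifting $s$ and modulating the coefficients $x_n$ in

$$F(f,\tau):=\sum_nx_n^*\,e(ft_n)\,s(t_n-\tau).$$

Note that $|F|=|x^\dagger G|$. We shall prove that

$$\int_{\boldsymbol D}|F|^2\le\frac Ca\int_{|\tau|\le1/4}\left[\int_{|f|\le a/4}|F|^2\,df+\exp(-a/128)\int_{|f|>a/4}\frac{|F|^2}{f^2}\,df\right]d\tau. \tag{A.9}$$

After translating back to a center $(f_0,\tau_0)\in\boldsymbol U'$, the first region lies in $\boldsymbol U$. On the second region, $(f-f_0)^2\ge1+f^2/a^2$. Hence (A.9) implies the lemma.

*A cutoff.* Let $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$ and $m=\lfloor a/128\rfloor$. Define $\psi$ through its Fourier transform,

$$\hat\psi(\nu)=\operatorname{sinc}^4(\nu/16)\,\operatorname{sinc}^{2m}\big(\nu/(8m)\big)\ge0 .$$

This is the usual convolution of uniform densities [7, Sec. 1.3]. The function $\psi$ is an even probability density supported in $[-1/4,1/4]$. For $|\nu|\ge a/16$, the second factor of $\hat\psi$ is at most $\pi^{-2m}\le\exp(-a/128)$.

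Let $\varphi(\nu)=(1+|\nu|)\hat\psi(\nu)$ and $\omega=\varphi*\varphi$. Then $\varphi(\nu)\le C(1+|\nu|)^{-3}$, with an additional factor $\exp(-a/128)$ when $|\nu|\ge a/16$. Consequently,

$$\|\omega\|_1+\|\omega\|_\infty\le C,\qquad\omega(f)\le C\exp(-a/128)\,|f|^{-3}\quad\text{for }|f|\ge a/8. \tag{A.10}$$

Define

$$W(f,\tau):=\int\psi(\tau+y)\psi(\tau-y)e(-fy)\,dy=\int\hat\psi(\nu)\hat\psi(\nu-f)\,e\big((2\nu-f)\tau\big)\,d\nu .$$

The first expression shows that $W$ is real and vanishes for $|\tau|>1/4$. Since $\int\psi^2\ge2$, it also gives $W(f,0)\ge2\cos(\pi/4)>1$ for $|f|\le1/2$. The second expression gives

$$W(f,0)\ge0,\qquad|W(f,\tau)|\le\omega(f),\qquad|W(f,\tau)-W(f,0)|\le2\pi|\tau|\,\omega(f). \tag{A.11}$$

*A positive kernel.* Let $\beta(y)=\operatorname{sinc}^2(ay/8)$. Its transform $\hat\beta$ is an even probability density, supported in $[-a/8,a/8]$ and bounded by $8/a$. The kernel

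$$\Gamma(y,y'):=\psi(y)\psi(y')\Big[\beta\Big(\frac{y-y'}2\Big)-\beta\Big(\frac{y+y'}2\Big)\Big]
=2\psi(y)\psi(y')\int\hat\beta(\nu)\sin(\pi\nu y)\sin(\pi\nu y')\,d\nu$$

is positive semidefinite. The Fourier transform of $y\mapsto\Gamma(\tau+y,\tau-y)$ is

$$g(f,\tau):=\big(W(\cdot,\tau)*\hat\beta\big)(f)-\beta(\tau)W(f,\tau).$$

By (A.10) and (A.11), $g|F|^2$ is integrable. Expand $|F|^2$, integrate over $f$, and substitute $\tau=t_n+t_{n'}-y$ in the $(n,n')$ term:

$$\begin{aligned}
\iint g|F|^2&=\sum_{n,n'}x_n^*x_{n'}\int\Gamma(\tau+t_n-t_{n'},\,\tau-t_n+t_{n'})\,s(t_n-\tau)\,s^*(t_{n'}-\tau)\,d\tau\\
&=\int\sum_{n,n'}\big[x_ns(y-t_n)\big]^*\,\Gamma(2t_n-y,\,2t_{n'}-y)\,\big[x_{n'}s(y-t_{n'})\big]\,dy\ \ge\ 0 .
\end{aligned}$$

*Completion of the proof.* Combine the last inequality with (A.11) and the bound $2\pi|\tau|\beta(\tau)\le16/a$. This gives

$$\int_{|\tau|\le1/4}\!\int\beta(\tau)W(f,0)\,|F|^2\,df\,d\tau\le\int_{|\tau|\le1/4}\!\int\Big[(\omega*\hat\beta)(f)+\frac{16}a\,\omega(f)\Big]|F|^2\,df\,d\tau .$$

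The weight on the left is nonnegative, and it is at least $1/2$ on $\boldsymbol D=[-1/2,1/2]\times[-1/a,1/a]$. By (A.10), the weight on the right is at most $C/a$ everywhere. For $|f|>a/4$ it is at most $C\exp(-a/128)|f|^{-3}$, and $|f|^{-3}\le4/(af^2)$ there. This proves (A.9). □
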